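\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\Lp}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CH}{\hat{\mathbb{C}}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\AI}{\mathbb{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Laplacian Controllability of Composite Graphs with an Arbitrary Connected Structure Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A composite graph is obtained by attaching a cell graph to each vertex of a structure graph. Hsu proved that, for identical controllable cells, a single input at a vertex of the structure graph controls the composite graph if and only if it controls the structure graph. We show that the condition on the structure graph disappears when the cells may differ and are suitably chosen. For all large $n$, every connected $n$-vertex structure graph admits unweighted cells, each with at most $7\sqrt{\log_2 n}$ vertices, such that the composite graph is Laplacian controllable by a single input at any one of its vertices. The bound is optimal within a factor of five, since the complete graph requires a cell with at least $\sqrt{2\log_2 n}$ vertices. If the cells must be trees, the optimal worst-case size is of order $\log n$. Cells are needed only at a set of vertices from which independent inputs control the structure graph, and they can be found in polynomial time.
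\end{abstract}

\end{frontmatter}

\section{Introduction}
In many networked systems each agent adjusts its state according to the states of its neighbors, while an operator has access to very few agents. Whether the operator can steer the whole network then depends on the communication graph. For the consensus policy this question was formulated by Tanner~\cite{tan04} and is known as the Laplacian controllability problem. Symmetry is one obstruction~\cite{rah09}, but not the only one~\cite{agu15}, so it is useful to have operations that produce controllable graphs. Those studied so far include attaching a leaf to every vertex~\cite{hud16}, chaining antiregular graphs~\cite{hsu19}, and taking joins and standard products~\cite{and20}.

Our starting point is the composite graph of Hsu~\cite{hsu18}, a special case of the rooted product of Godsil and McKay~\cite{god78}. A copy of a cell graph is attached, through its composite vertex, to every vertex of a connected structure graph. Suppose an input at the composite vertex controls the cell. The main theorem of~\cite{hsu18} says that an input at a vertex of the structure graph then controls the composite graph exactly when it controls the structure graph. Thus no choice of a common cell helps if the structure graph is, say, a complete graph or a cycle on three or more vertices. Recent criteria for rooted products~\cite{wan26,liu26}, which concern adjacency-type matrices and the all-ones input vector, also use identical cells. On the other hand, heterogeneous node dynamics can make a network controllable when its topology is not~\cite{xia18}. More classically, Corfmat and Morse~\cite{cor76} determined when local feedback with real gains makes a multichannel system controllable from one channel. Among graph constructions, the closest to ours that we know is due to Maehara~\cite{mae26}, who attaches subcubic caterpillars to make certain adjacency spectra simple and disjoint.

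The contribution of this paper is to remove the controllability hypothesis on the structure graph, and to determine up to a constant factor how large the cells must be in the worst case. For large $n$, every connected $n$-vertex graph has a composite graph, with unweighted cells of at most $7\sqrt{\log_2 n}$ vertices each, that is controllable at \emph{every} vertex, including the vertices inside the cells. Trees with maximum degree at most three and $O(\log n)$ vertices can be used instead, and in both cases it suffices to place cells at a set of vertices from which independent inputs control the structure graph (Theorem~\ref{thm:main}). The complete graph shows that neither order of growth can be lowered (Theorem~\ref{thm:low}). The price is that our cells are chosen for the given structure graph, whereas the theorem of~\cite{hsu18} accepts any common controllable cell. Prescribed controllable cells can nevertheless be kept if they are slightly enlarged (Corollary~\ref{cor:keep}). Viewing a cell as a local feedback follows the idea of~\cite{cor76}. The difficulty here is that there are no real gains to perturb, and only polynomially many cells of the allowed size exist.

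Section~2 fixes the notation. Section~3 develops the tools in its first three subsections and proves the main theorems in the fourth. Section~4 lists some remaining questions.

\section{Preliminaries}
Graphs are finite, undirected, unweighted and simple. A graph $G$ has vertex set $V(G)$, order $|G|$ and Laplacian matrix $\Lp_G$. We write $e_v$ for the unit vector of a vertex $v$ and $\one$ for the all-ones vector. A vector on a subgraph is padded with zeros when necessary. Given a scalar $\lambda$ and a vector $y$, \emph{the equation at $v$} is $(\Lp_Gy)_v=\lambda y_v$. Logarithms have base $2$, and $\tilde O(\cdot)$ hides a fixed power of $\log m$. For a polynomial $g$ in one or more variables, $\|g\|_1$ is the sum of the absolute values of its coefficients.

Rational functions take values in $\CH:=\CC\cup\{\infty\}$. Let $\AI$ be the set of algebraic integers other than $0$ and $1$, and let
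\[
\Omega:=\{\lambda\in\CC:\ |\lambda|\ge1,\ \lambda\ne1\}.
\]
Every $\lambda\in\AI$ has an algebraic conjugate in $\Omega$, because the product of its conjugates is a nonzero integer. If $f,c\in\QQ(x)\cup\{\infty\}$ agree at $\lambda$, then they agree at all conjugates of $\lambda$.

The controlled Laplacian dynamics on $G$ is
\begin{equation}
\dot{\mathbf{x}}=-\Lp_G\mathbf{x}+B\mathbf{u}(t).
\end{equation}
If this system is controllable, we say that $G$ is controllable \emph{by} $B$. We say that $G$ is controllable \emph{at $v$} if $B=e_v$, and \emph{from the set $S$} if the columns of $B$ are the $e_v$ with $v\in S$. We use the Popov--Belevitch--Hautus test throughout.

\begin{thm}\label{thm:pbh}\cite{chen99}
$G$ is controllable by $B$ if and only if $B^Ty\ne0$ for every eigenvector $y$ of $\Lp_G$.
\end{thm}

In particular, a single vector $b$ can control $G$ only if $\one^Tb\neq0$ and all eigenvalues of $\Lp_G$ are simple.

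\section{Main Results}
\subsection{The composite graph with nonidentical cells}
A \emph{cell} is a connected graph $H$ with a distinguished vertex $s$, called its composite vertex or \emph{root}. The cell is \emph{controllable} if $H$ is controllable at $s$. A \emph{composite graph} of a structure graph $G$ with cells at $S\subseteq V(G)$ is formed from $G$ and disjoint cells $H_v$, $v\in S$, by identifying each $v$ with the root of $H_v$.

Let $P_H(x):=\det(xI-\Lp_H)$, and let $Q_H(x)$ be the same determinant with row and column $s$ deleted. The \emph{response} of $H$ is
\begin{equation}
f_H:=x-P_H/Q_H .
\end{equation}
It is bounded as $x\to\infty$. If $\Pi_\lambda$ is the spectral projection of $\Lp_H$ for the eigenvalue $\lambda$, then
\begin{equation}\label{eq:spec}
\frac{1}{x-f_H}=\frac{Q_H}{P_H}=e_s^T(xI-\Lp_H)^{-1}e_s=\sum_\lambda\frac{\|\Pi_\lambda e_s\|^2}{x-\lambda}.
\end{equation}
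For a controllable cell this function has $|H|$ poles, so $P_H$ and $Q_H$ are coprime.

A \emph{$\lambda$-solution} of $H$ is a complex vector $y$ that satisfies the equations at all vertices other than $s$. Its \emph{boundary pair} is $(y_s,(\Lp_Hy)_s)$. By Theorem~\ref{thm:pbh}, $H$ is controllable if and only if no nonzero $\lambda$-solution, for any $\lambda$, has boundary pair $(0,0)$. The entries of $\Lp_Hy$ sum to zero, so the $0$-solutions are the constant vectors. The next two lemmas are elementary facts of the kind used for rooted products since~\cite{god78}.

\begin{lem}\label{lem:bd}
Let $H$ be a cell.
\begin{enumerate}
\item[(a)] For each $\lambda\in\CC$, the boundary pairs of the $\lambda$-solutions form the line of slope $f_H(\lambda)$ through the origin of $\CC^2$. Slope $\infty$ means $y_s=0$. In particular, $f_H(0)=0$.
\item[(b)] Let $Z(H,b)$ be the set of $\lambda$ for which some nonzero $\lambda$-solution satisfies $b^Ty=0$. If $\one^Tb\ne0$, then $|Z(H,b)|<|H|$.
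\end{enumerate}
\end{lem}
\begin{pf}
(a) Since $\Lp_H$ is symmetric, two $\lambda$-solutions satisfy $y_s(\Lp_Hy')_s=y'_s(\Lp_Hy)_s$. It therefore suffices to find one nonzero pair of the stated slope. If some eigenvector for $\lambda$ has $y_s\neq0$, its pair has slope $\lambda$, and $f_H(\lambda)=\lambda$ by~(\ref{eq:spec}). Otherwise $y:=\lim_{x\to\lambda}(xI-\Lp_H)^{-1}e_s$ exists. It is a $\lambda$-solution with pair $(g,\lambda g-1)$, where $g=(Q_H/P_H)(\lambda)$.

(b) Replace row $s$ of $xI-\Lp_H$ by $b^T$. The determinant has degree less than $|H|$ and vanishes on $Z(H,b)$. It does not vanish at $0$, because the $0$-solutions are constant.\qed
\end{pf}

For cells $A$ and $H$, let $A\cdot H$ be the cell obtained by identifying their roots. The \emph{extension} $H^+$ is obtained by joining a new vertex to the root of $H$ and making it the new root.

\begin{lem}\label{lem:glue}
Let $A$ and $H$ be cells.
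\begin{enumerate}
\item[(a)] $f_{A\cdot H}=f_A+f_H$. If $A$ and $H$ are controllable and their responses have no common pole, then $A\cdot H$ is controllable.
\item[(b)] $f_{H^+}=1-1/(f_H+1-x)$. If $H$ is controllable, so is $H^+$.
\item[(c)] If $H$ is controllable and $f_H(\lambda)\ne\lambda-f_A(\lambda)$ in $\CH$, then every eigenvector of $\Lp_{A\cdot H}$ for $\lambda$ vanishes on $H$, including the root.
\end{enumerate}
\end{lem}
\begin{pf}
A $\lambda$-solution of $A\cdot H$ consists of $\lambda$-solutions of $A$ and $H$ with pairs $(y_s,\alpha)$ and $(y_s,\beta)$, and its own pair is $(y_s,\alpha+\beta)$. This gives the formula in (a). If $y_s=0$ and $\alpha=-\beta\ne0$, then $\lambda$ is a common pole, which gives the rest of (a). An eigenvector has $\alpha+\beta=\lambda y_s$. Hence $(y_s,\beta)\ne(0,0)$ implies $f_H(\lambda)=\lambda-f_A(\lambda)$, which proves (c). Finally, if a $\lambda$-solution of $H^+$ has pair $(y_s,\beta)$ on $H$, the equation at $s$ shows that its own pair is $((1-\lambda)y_s+\beta,\ \beta-\lambda y_s)$. This linear map is invertible, and (b) follows.\qed
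\end{pf}

\subsection{Appending a random caterpillar}
Lemma~\ref{lem:glue}(c) asks for cells whose responses avoid prescribed values. We obtain them by a random growth process. Attaching a leaf to the root means gluing on the controllable cell $K_2$, which adds $x/(x-1)$ to the response. A \emph{step} is an extension, followed by attaching $\epsilon\in\{0,1\}$ leaves to the new root. A \emph{block} consists of three steps, with $(\epsilon_1,\epsilon_2,\epsilon_3)$ chosen uniformly from
\[
(1,1,1),\qquad(0,1,1),\qquad(1,0,1).
\]
Different blocks are chosen independently. A block adds at most six vertices.

Call a cell \emph{ready} if it is controllable and $f_H(1)=\infty$. At $x=1$, an extension sends the value $\infty$ to $1$ and the value $1$ to $0$. Since no two consecutive steps omit the leaf, a leaf is attached only when the response is finite at $1$. By Lemma~\ref{lem:glue}, blocks therefore preserve readiness. A \emph{random caterpillar with $l$ blocks} is the result of applying $l$ blocks to $K_2$. It is a ready tree with maximum degree at most three.

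For $\lambda\ne1$, applying $l$ blocks changes $f_H(\lambda)$ by a random M\"obius transformation $\Phi$ of $\CH$. For a random variable $X$ with finitely many values, put $\|X\|_2^2:=\sum_z\Pr(X=z)^2$. The next proof is a ping-pong argument in the spirit of Kesten's spectral gap for nonamenable groups~\cite{kes59}. What matters is that the gap does not depend on $\lambda$.

\begin{lem}\label{lem:mix}
Let $\kappa:=(1-1/5625)^{1/2}$ and $\lambda\in\Omega$. If $X$ and $Y$ take finitely many values in $\CH$ and $X,Y,\Phi$ are independent, then
\[
\Pr(\Phi(X)=Y)\le\kappa^l\,\|X\|_2\,\|Y\|_2 .
\]
\end{lem}
\begin{pf}
Bijections of $\CH$ act isometrically on $\ell^2(\CH)$, taken with the counting measure. By the Cauchy--Schwarz inequality, it suffices to show that the average of the three block maps has operator norm at most $\kappa$.

Put $\theta:=\lambda/(\lambda-1)$, so that $|\theta|\ge1/2$. Let $\tau_a(z):=z+a$, $\iota(z):=-1/z$ and $\tau:=\tau_{-\theta}$. A step acts as $\tau_{1+\epsilon\theta}\,\iota\,\tau_{1-\lambda}$. Up to fixed bijections on the left and on the right, a block thus acts as $\tau^{1-\epsilon_2}\iota\tau^{1-\epsilon_1}$, that is, as $\iota$, $\iota\tau$ or $\tau\iota$. So we must bound the norm of $\frac13(I+\tau+\iota\tau\iota)$.

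Let $\xi$ be a unit vector and $\mathcal U$ the closed unit disc. Since $\mathcal U\cup\iota\,\mathcal U=\CH$, some $\eta\in\{\xi,\iota\xi\}$ has norm at least $1/\sqrt2$ on $\mathcal U$. The discs $\tau^{-5}\mathcal U$, $\mathcal U$ and $\tau^5\mathcal U$ are disjoint, so $\eta$ has norm at most $1/2$ on one of the outer two. Hence
\[
5\|\eta-\tau\eta\|\ge\|\eta-\tau^5\eta\|\ge1/\sqrt2-1/2>1/5 .
\]
Thus $\tau\xi$ or $\iota\tau\iota\xi$ is at distance more than $1/25$ from $\xi$. For three unit vectors we have $\|\frac13\sum_i\xi_i\|^2=1-\frac19\sum_{i<j}\|\xi_i-\xi_j\|^2$, and the bound follows.\qed
\end{pf}

Suppose $H$ is obtained from a fixed cell by $l$ blocks, possibly followed by one extension. Passing to a conjugate of $\lambda$ in $\Omega$, we get
\begin{equation}\label{eq:hit}
\Pr\big(f_H(\lambda)=c(\lambda)\big)\le\kappa^l\qquad\text{for all }\lambda\in\AI,\ c\in\QQ(x)\cup\{\infty\}.
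\end{equation}

\subsection{Counting controllable cells}
Estimate~(\ref{eq:hit}) is enough for cells of logarithmic size. To reach size $O(\sqrt{\log n})$ we need $2^{cm^2}$ different responses, for some $c>0$, among the controllable cells with at most $m$ vertices. This is Theorem~\ref{thm:count}, the only result of this subsection used later.

We embed almost every $m$-vertex graph in a slightly larger graph in which three vertices generate an integer lattice of small index. The three responses then leave few possibilities for the graph. The use of such lattices to limit cospectrality goes back to Wang and Xu~\cite{wan06}. For the adjacency matrix, Xiang~\cite{xia26} has shown that almost all graphs are determined by their generalized spectrum. We need a count for the Laplacian matrix and for controllable cells, and we prove it directly. Throughout this subsection $m$ is large.

The first lemma combines the counting of zero patterns (cf.~\cite{ron01}) with the device of reducing all primes to a short list (cf.~\cite{ngu22}).

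\begin{lem}\label{lem:gen}
There is an integer $r=O(\log^3m)$ with the following property. For all but a fraction $o(1)$ of the graphs on $\{1,\dots,m\}$, with Laplacian matrix $\Lp$, there are $b_1,\dots,b_r\in\{0,1\}^m$ such that the vectors $\Lp^hb_i$ $(h\ge0,\ 1\le i\le r)$ generate the group $\ZZ^m$.
\end{lem}
\begin{pf}
We first show that for almost all graphs, $\lambda I-\Lp$ has nullity less than $\log^2m$ for every element $\lambda$ of every field. Suppose the nullity is $\nu$. By symmetry there is a nonsingular principal submatrix on a set $W$ of $m-\nu$ vertices. Let $D(x)$ be the corresponding minor of $xI-\Lp$. For distinct $i,j\notin W$, bordering this minor by row $i$ and column $j$ gives $a_{ij}D(x)-g_{ij}(x)$. Here $a_{ij}\in\{0,1\}$ is the adjacency entry, and $g_{ij}\in\ZZ[x]$ depends only on the edges meeting $W$. The bordered minor vanishes at $\lambda$, so $a_{ij}=0$ if and only if $g_{ij}(\lambda)=0$.

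Fix $W$ and the edges meeting it. The $g_{ij}$ have degree at most $m$ and norm $2^{O(m\log m)}$. The nonzero ones have in total $m^{O(1)}$ irreducible factors in $\ZZ[x]$, up to sign and including prime numbers. Each factor has norm $2^{O(m\log m)}$, since a divisor of $g$ has norm at most $2^{\deg g}\|g\|_1$~\cite{mig74}. The graph outside $W$ is determined by the set of factors lying in the prime ideal $\mathfrak p:=\{g\in\ZZ[x]:g(\lambda)=0\}$. Suppose $\mathfrak p$ contains two given factors. Then it contains a nonzero integer of size $2^{O(m^2\log m)}$, namely one of the two or their resultant. This leaves $m^{O(1)}$ choices for the characteristic. One of the two factors is a nonconstant primitive polynomial, so each characteristic leaves at most $m$ choices for $\mathfrak p$. There are also only $m^{O(1)}$ sets of at most one factor. Hence there are $m^{O(1)}$ possible graphs outside $W$, and the fraction of exceptional graphs is at most
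\[
\sum_{\nu\ge\log^2m}m^{\nu+O(1)}\,2^{-\binom{\nu}{2}}=o(1).
\]

Now fix a graph that is not exceptional. Over any field $\mathbb K$, a uniformly random binary vector lies in a given proper subspace of $\mathbb K^m$ with probability at most $1/2$. So a batch of $\lceil4\log m\rceil$ such vectors enlarges the subspace, except with probability at most $m^{-4}$. Consequently, for any list of at most $m^3$ pairs $(\mathbb K,\lambda)$, there are $\lceil\log^2m\rceil\lceil4\log m\rceil$ binary vectors that, together with the columns of $\lambda I-\Lp$, span $\mathbb K^m$ for every pair in the list.

Apply this first to the real eigenvalues of $\Lp$. By Theorem~\ref{thm:pbh}, the resulting vectors generate a $\ZZ[x]$-submodule of finite index in $\ZZ^m$, where $x$ acts as $\Lp$. The index divides a nonzero maximal minor of the controllability matrix, so it is $2^{O(m^2\log m)}$. The quotient therefore has at most $m^3$ composition factors, each a field $\ZZ[x]/\mathfrak m$. Apply the same statement to these fields, with $\lambda$ the class of $x$. After the new vectors are included, the quotient module has no simple quotient, so it is zero.\qed
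\end{pf}

Fix a graph as in Lemma~\ref{lem:gen} and call it the \emph{core}. We may assume that $r\ge6$ and that $0$ and $\one$ occur among the $b_i$. Put $k:=2r$ and $b_{r+i}:=\one-b_i$. The second group $b_{r+1},\dots,b_k$ also contains $0$ and $\one$, and so has the same generating property. The \emph{frame} $F$ is the connected graph obtained by adding to the core:
\begin{itemize}
\item \emph{ports} $p_1,\dots,p_k$, with $p_i$ joined to the support of $b_i$;
\item two \emph{hubs}, $o_1$ joined to $p_1,\dots,p_r$ and $o_2$ joined to $p_{r+1},\dots,p_k$;
\item a path $z_0z_1\cdots z_{k+1}$, with $z_i$ joined to $p_i$ for $1\le i\le k$.
\end{itemize}
Let $V_0:=\{o_1,o_2,z_0\}$. The principal submatrix of $\Lp_F$ on the core is $\Lp+rI$.

For $\lambda\in\CC$ and $w\in\CH^k$, consider the following linear system for $y\in\CC^{V(F)}$:
\begin{equation}\label{eq:sys}
\begin{aligned}
y_v&=0&&(v\in V_0),\\
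(\Lp_Fy)_v&=\lambda y_v&&(v\text{ not a port}),\\
(\Lp_Fy)_{p_i}+w_iy_{p_i}&=\lambda y_{p_i}&&(1\le i\le k).
\end{aligned}
\end{equation}
The last equation is read as $y_{p_i}=0$ when $w_i=\infty$. Let $\Sigma_j(\lambda,w)$ be this system without the equation for $p_j$, and $\Sigma_{ij}(\lambda,w)$ the system without those for $p_i$ and $p_j$. A system is \emph{singular} if it has a nonzero solution. We record two properties.

\emph{Line property.} If everything but one coordinate $w_i$ is fixed, the system is singular for no value, one value or all values of $w_i\in\CH$. Indeed, each maximal minor either is independent of $w_i$ or is a linear form in its homogeneous coordinates.

\emph{Monic minor.} Delete from $xI-\Lp_F-\sum_iw_ie_{p_i}e_{p_i}^T$ the row of $p_j$ and the column of the hub adjacent to $p_j$. The determinant does not involve $w_j$, and equals $\pm x^{|F|-2}$ plus terms of lower degree in $x$. Up to sign it is a maximal minor of $\Sigma_j(x,w)$. It remains monic up to sign if some $w_i$ are replaced by responses $f_C(x)$ and the corresponding rows are multiplied by $Q_C$, because responses are bounded at infinity.

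\begin{lem}\label{lem:frame}
The frame has the following properties.
\begin{enumerate}
\item[(a)] Over any field, no eigenvector of $\Lp_F$ vanishes on $V_0$ and on all ports. Over $\CC$, no eigenvector vanishes on all ports.
\item[(b)] If a complex vector vanishes on the ports and satisfies the equations at all other vertices with $\lambda=1$, then it is zero. Moreover, $\Sigma_{ij}(1,(\infty,\dots,\infty))$ is nonsingular for all $i\ne j$.
\item[(c)] For all $j$ and $\lambda$ there is $w$ such that $\Sigma_j(\lambda,w)$ is nonsingular.
\end{enumerate}
\end{lem}
\begin{pf}
Write $y_c$ for the restriction of $y$ to the core.

(a) If $y$ vanishes on $V_0$ and the ports, the equations at $z_0,z_1,\dots,z_k$ show successively that it vanishes on the path. The port equations then give $b_i^Ty_c=0$, and the core equations give $\Lp y_c=(\lambda-r)y_c$. So $y_c$ is orthogonal to all $\Lp^hb_i$, and $y_c=0$.

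Now let $y$ be a complex eigenvector vanishing on the ports. The principal submatrix on the path has eigenvalues at most $5$, and those on the core and the hubs have eigenvalues at least $6$. If $\lambda>5$, then $y$ vanishes on the path, and the equations at the ports with $b_i=0$ show that it vanishes on the hubs. If $\lambda\le5$, then $y$ vanishes on the core and the hubs, and the equations at the ports and at $z_1$ give $y_{z_0}=0$. In both cases the first part applies.

(b) For $\lambda=1$ the path equations are
\begin{equation}\label{eq:path}
y_{z_1}=y_{z_k}=0,\qquad y_{p_h}=2y_{z_h}-y_{z_{h-1}}-y_{z_{h+1}}\quad(1\le h\le k).
\end{equation}
If $y$ vanishes on the ports, then $y_{z_h}$ is an affine function of $h$ with two zeros, so it is zero. Also $y$ vanishes on the core and the hubs, since $1<r$. A solution of $\Sigma_{ij}(1,(\infty,\dots,\infty))$ vanishes on all ports except possibly $p_i$ and $p_j$. The hub equations give $\sum_hy_{p_h}=0$, while (\ref{eq:path}) and $y_{z_0}=0$ give $\sum_h(k-h)y_{p_h}=0$. Hence $y_{p_i}=y_{p_j}=0$, and $y=0$.

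(c) Let $K:=\ker(\Lp+(r-\lambda)I)$. By the generating property, we can choose a set $J$ of indices in the group not containing $j$ such that the functionals $b_i^T$, $i\in J$, form a basis of the dual of $K$. Set $w_i=0$ for $i\in J$ and $w_i=\infty$ otherwise, and let $y$ be a solution. The equation at the hub adjacent to $p_j$ gives $y_{p_j}=0$. The core equations become
\[
(\Lp+(r-\lambda)I)y_c=\sum_{i\in J}y_{p_i}b_i .
\]
Pairing with $K$ shows that $y_{p_i}=0$ for $i\in J$, so $y_c\in K$. As in (a), $y$ vanishes on the path. The equations at $p_i$, $i\in J$, now give $b_i^Ty_c=0$, whence $y_c=0$.\qed
\end{pf}

Choose $l=O(\log m)$ with $\kappa^l\le m^{-2}$. Attach independent random caterpillars $C_1,\dots,C_k$ with $l$ blocks to the ports, and call the resulting graph $\Gamma$. Then $|\Gamma|=m+O(\log^4m)\le2m$. Put $\mathbf f:=(f_{C_1},\dots,f_{C_k})$. After the row of $p_i$ is multiplied by $Q_{C_i}$, the system~(\ref{eq:sys}) with $w=\mathbf f(\lambda)$ is given by a matrix over $\ZZ[x]$ evaluated at $\lambda$. This holds at the poles too, because $P_{C_i}$ and $Q_{C_i}$ are coprime. All minors of this matrix have degree at most $2m$.

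\begin{lem}\label{lem:zero}
With probability $1-o(1)$, the following both hold:
\begin{enumerate}
\item[(a)] $\Gamma$ is controllable at each vertex of $V_0$;
\item[(b)] $\Sigma_j(\lambda,\mathbf f(\lambda))$ is nonsingular for all $j$ and all $\lambda\in\CC$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) Write $\Gamma=A_i\cdot C_i$, with root $p_i$. By~(\ref{eq:hit}) and Lemma~\ref{lem:bd}(b), except with probability at most $6km\kappa^l$ we have $f_{C_i}(\lambda)\ne\lambda-f_{A_i}(\lambda)$ for all $i$, all $v\in V_0$ and all $\lambda\in\AI\cap Z(A_i,e_v)$. Assume this, and suppose an eigenvector $y$ for $\lambda$ vanishes at some $v\in V_0$. Then $\lambda\ne0$. The caterpillars are controllable, so $y$ is not zero on $F$. If $\lambda=1$, then $y$ vanishes on the ports by readiness, contrary to Lemma~\ref{lem:frame}(b). So $\lambda\in\AI\cap Z(A_i,e_v)$ for every $i$. By Lemma~\ref{lem:glue}(c), $y$ vanishes on every $C_i$, contrary to Lemma~\ref{lem:frame}(a).

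(b) For $i\neq j$ let $Z_{ij}$ be the set of $\lambda$ for which $\Sigma_{ij}(\lambda,\mathbf f(\lambda))$ is singular. It does not depend on $C_i$. By Lemma~\ref{lem:frame}(b) it does not contain $1$, so $|Z_{ij}|\le2m$.

Suppose $\Sigma_j(\lambda,\mathbf f(\lambda))$ is singular. Then $\lambda\in Z_{ij}$ for all $i\ne j$. Also $\lambda\ne0$, since $\mathbf f(0)=0$ and $0$-solutions are constant. The monic minor shows that $\lambda\in\AI$. The system is singular at all conjugates of $\lambda$, so we may assume $\lambda\in\Omega$. Start from a point $w$ given by Lemma~\ref{lem:frame}(c), fixed in advance for each $j$ and $\lambda$, and replace its coordinates one at a time by those of $\mathbf f(\lambda)$. At some index $i\ne j$ the system first becomes singular. By the line property, $f_{C_i}(\lambda)$ then equals a value determined by $j$, $\lambda$ and $C_1,\dots,C_{i-1}$. Given $i$, $j$ and all caterpillars but $C_i$, this occurs for some $\lambda\in Z_{ij}\cap\Omega$ with probability at most $2m\kappa^l$, by Lemma~\ref{lem:mix}. So (b) fails with probability at most $2k^2m\kappa^l=o(1)$.\qed
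\end{pf}

We next pass from controllability to a bound on a lattice index. We shall start with indeterminate weights at the ports and replace them by caterpillars one at a time.

Let $t_1,t_2,\dots$ be indeterminates. Let $\DD$ be the ring of fractions $g/h$, where $g,h\in\ZZ[t_1,t_2,\dots]$ and the coefficients of $h$ have greatest common divisor $1$. By Gauss's lemma, each nonzero element of $\DD$ is a unit times a unique positive integer. Thus $\DD$ is a principal ideal domain whose primes are the prime numbers, and $\DD/(p)=\mathbb F_p(t_1,t_2,\dots)$. For a finitely generated torsion module $\NN\cong\bigoplus_i\DD/(d_i)$, with positive integers $d_i$, put $\mu(\NN):=\sum_i\log d_i$. This quantity is additive in exact sequences, and $\mu(\DD\otimes\MM)=\log|\MM|$ for a finite abelian group $\MM$. Let $R:=\DD[x]$.

\begin{lem}\label{lem:round}
Let $\NN$ be an $R$-module that is finitely generated and torsion over $\DD$, and let $a,e\in\NN$. Let $\alpha_i,\beta_i\in R$ for $1\le i\le q$, and put $E:=\prod_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)$. Then for some $i$,
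\[
\mu\big(\NN/R(\alpha_ie+\beta_ia)\big)\le\mu(\NN/Ra)+\mu(\NN)/q+\mu(\NN/E\NN).
\]
\end{lem}
\begin{pf}
Consider the forms of degree $q-1$ in two variables $X,Y$ with coefficients in $\NN$. Let $\mathcal Q$ be their quotient by the submodule generated by the forms $X^hY^{q-2-h}(Xe+Ya)$, $0\le h\le q-2$. Filter by divisibility by powers of $X$. The first $q-1$ graded pieces of $\mathcal Q$ are quotients of $\NN/Ra$, and the last is a quotient of $\NN$. Hence
\[
\mu(\mathcal Q)\le(q-1)\mu(\NN/Ra)+\mu(\NN).
\]
Evaluation at the points $(\alpha_i,\beta_i)$ induces a map $\mathcal Q\to\bigoplus_i\NN/R(\alpha_ie+\beta_ia)$. It comes from a Vandermonde matrix with determinant $\pm E$, so its cokernel is annihilated by $E$ and is a quotient of $(\NN/E\NN)^q$. Therefore
\[
\sum_i\mu\big(\NN/R(\alpha_ie+\beta_ia)\big)\le\mu(\mathcal Q)+q\,\mu(\NN/E\NN).
\]
Dividing by $q$ completes the proof.\qed
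\end{pf}

\begin{lem}\label{lem:index}
Let $\Lambda$ be the group generated by the vectors $\Lp_\Gamma^he_v$ with $h\ge0$ and $v\in V_0$. With probability $1-o(1)$, its index in $\ZZ^{V(\Gamma)}$ is at most $2^{\tilde O(m^{5/3})}$.
\end{lem}
\begin{pf}
In the free module $R^{V(F)}$ define, for a port $p_i$ and a caterpillar $C$,
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho_i&:=(xI-\Lp_F)e_{p_i}-t_ie_{p_i},\\
\rho_i(C)&:=Q_C(xI-\Lp_F)e_{p_i}-(xQ_C-P_C)e_{p_i}\\
&\phantom{:}=\big(P_C+(t_i-x)Q_C\big)e_{p_i}+Q_C\rho_i .
\end{aligned}
\end{equation}
For $0\le j\le k$ let $\MM_j$ be the quotient of $R^{V(F)}$ by the following relations: $e_v$ for $v\in V_0$; $(xI-\Lp_F)e_v$ for $v$ not a port; $\rho_i(C_i)$ for $i\le j$; and $\rho_i$ for $i>j$. These are the rows of~(\ref{eq:sys}), with $w_i=f_{C_i}$ or $w_i=t_i$. For $j\ge1$ define $\NN_j$ in the same way, but without the relation for $p_j$. It depends only on $C_1,\dots,C_{j-1}$, and
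\[
\MM_{j-1}=\NN_j/R\rho_j,\qquad\MM_j=\NN_j/R\rho_j(C_j).
\]

\emph{Step 1: $\MM_0=0$.} Put $\Lp_0:=\Lp_F+\sum_it_ie_{p_i}e_{p_i}^T$. Then $\MM_0$ is the quotient of $\DD^{V(F)}$ by the span of the vectors $\Lp_0^he_v$, $v\in V_0$. If it is nonzero, it is nonzero modulo some prime $p$. So over the algebraic closure of $\DD/(p)$, the matrix $\Lp_0$ has an eigenpair $(\lambda,y)$ with $y$ vanishing on $V_0$. By Lemma~\ref{lem:frame}(a) we may assume $y_{p_i}=1$ for some $i$.

By the monic minor, $\lambda$ is algebraic over $\mathbb K:=\mathbb F_p(t_h:h\ne i)$. The eigenvector equations at the vertices other than $p_i$, together with $y_{p_i}=1$, form a solvable linear system with coefficients in $\mathbb K(\lambda)$. It therefore has a solution $y'$ over $\mathbb K(\lambda)$. Since $y^T(\lambda I-\Lp_0)y'=0$, the vector $y'$ satisfies the equation at $p_i$ as well. This equation puts $t_i$ in $\mathbb K(\lambda)$, which is impossible.

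\emph{Step 2: common roots.} Call $\NN_j$ \emph{admissible} if the maximal minors of its relation matrix have no common root $x$ in the algebraic closure of $\QQ(t_1,\dots,t_k)$. We claim that every $\NN_j$ is admissible when Lemma~\ref{lem:zero}(b) holds.

Regard $t_1,\dots,t_k$ as algebraically independent complex numbers, and suppose $\lambda$ is a common root. For $i>j$, delete the relation $\rho_i$ too. The remaining matrix does not involve $t_i$. It has a maximal minor that is a nonzero polynomial: substitute $f_{C_h}$ for each remaining $t_h$, clear denominators, set $x=1$ and use Lemma~\ref{lem:frame}(b). This minor vanishes at $\lambda$, so $\lambda$ is algebraic over $\QQ(t_h:h\ne i)$. Thus $t_i$ is transcendental over $\QQ(\lambda,t_h:h\ne i)$ for each $i>j$, and $t_{j+1},\dots,t_k$ are algebraically independent over $\QQ(\lambda)$. Hence at $x=\lambda$ the maximal minors vanish identically in these variables. By the line property, $\Sigma_j(\lambda,\mathbf f(\lambda))$ is singular. This proves the claim.

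\emph{Step 3: size of an admissible $\NN_j$.} The relation matrix has $|F|+2$ rows and $|F|$ columns, so it has $O(m^2)$ maximal minors $g_1,g_2,\dots$. They annihilate $\NN_j$, have degree at most $2m$ in $x$, and have norm $2^{O(m\log m)}$. One of them is, up to sign, the monic minor $\Delta$. The polynomial
\[
\Theta:=x^{2m+1}\Delta+\sum_\nu t_{k+\nu}\,g_\nu
\]
is monic in $x$ of degree $O(m)$, has norm $2^{O(m\log m)}$, and annihilates $\NN_j$. By admissibility it has no root that is algebraic over $\QQ(t_1,\dots,t_k)$. So its resultant in $x$ with any nonzero $E\in\ZZ[t_1,\dots,t_k,x]$ is nonzero. This resultant is the determinant of multiplication by $E$ on the free $\DD$-module $R/(\Theta)$. The Sylvester determinant therefore gives
\[
\mu\big(R/(\Theta,E)\big)\le\deg_xE\cdot\log\|\Theta\|_1+\deg_x\Theta\cdot\log\|E\|_1 .
\]
The module $\NN_j$ is generated over $R$ by $b_1,\dots,b_r$ and the $2k+4$ unit vectors outside the core. Indeed, modulo the latter, $x$ acts on the core as $\Lp+rI$, and Lemma~\ref{lem:gen} applies. Consequently
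\begin{equation}\label{eq:size}
\mu(\NN_j/E\NN_j)=\tilde O\big(m(\deg_xE+\log\|E\|_1)\big).
\end{equation}
Taking $E=\Delta$ shows that $\NN_j$ is finitely generated and torsion over $\DD$, with $\mu(\NN_j)=\tilde O(m^2)$.

\emph{Step 4: replacing one weight.} Fix $C_1,\dots,C_{j-1}$ such that $\NN_j$ is admissible, and put $q:=\lceil m^{1/3}\rceil$. Take any $q$ possible values of $C_j$ with different responses. Apply Lemma~\ref{lem:round} with $a=\rho_j$, $e=e_{p_j}$ and the coefficients in~(\ref{eq:rho}). Then $E$ is a product of $\binom q2$ nonzero polynomials of the form $P_CQ_{C'}-P_{C'}Q_C$. So $\deg_xE$ and $\log\|E\|_1$ are $\tilde O(q^2)$. By~(\ref{eq:size}), one of the $q$ choices satisfies
\begin{equation}\label{eq:inc}
\mu(\MM_j)\le\mu(\MM_{j-1})+\delta,\qquad\delta=\tilde O(m^2/q+mq^2)=\tilde O(m^{5/3}),
\end{equation}
where $\delta$ depends only on $m$. Thus the choices violating~(\ref{eq:inc}) have fewer than $q$ different responses. Each response has probability at most $\kappa^l$, by~(\ref{eq:hit}) at $\lambda=2$. Since $kq\kappa^l=o(1)$, Steps 1 and 2 show that $\mu(\MM_k)\le k\delta$ with probability $1-o(1)$.

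\emph{Step 5: return to $\Gamma$.} Let $\MM:=\ZZ^{V(\Gamma)}/\Lambda$, with $x$ acting as $\Lp_\Gamma$. Let $C$ be the caterpillar at a port $p$. In $\MM$ we have $(xI-\Lp_C)e_v=0$ for $v\in V(C)\setminus\{p\}$, so the adjugate identity gives $Q_C(xI-\Lp_C)e_p=P_Ce_p$. We also have $(xI-\Lp_F)e_p=\Lp_Ce_p$. Hence each $\rho_i(C_i)$ vanishes in $\MM$, and there is a natural map $\MM_k\to\DD\otimes\MM$. Its cokernel is a quotient of
\[
\bigoplus_i\DD\otimes\big(\ZZ^{V(C_i)}/\ZZ[\Lp_{C_i}]e_{p_i}\big).
\]
The order of the $i$th group is the absolute determinant of the controllability matrix of $C_i$, which is $2^{\tilde O(1)}$. Therefore $\log|\MM|\le k\delta+\tilde O(1)=\tilde O(m^{5/3})$.\qed
\end{pf}

\begin{thm}\label{thm:count}
The controllable cells with at most $m$ vertices have at least $2^{(1/6-o(1))m^2}$ different responses.
\end{thm}
\begin{pf}
For each of the $(1-o(1))2^{\binom m2}$ cores, choose $\Gamma$ satisfying Lemmas~\ref{lem:zero} and~\ref{lem:index}, and label it so that the core comes first. These labelled graphs are distinct. Rooting $\Gamma$ at the three vertices of $V_0$ gives three controllable cells. We show that a given triple of responses arises from only $2^{o(m^2)}$ of the chosen graphs.

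Write $\Lp_\Gamma=UDU^T$, with $U$ orthogonal and $D$ diagonal with increasing entries. By~(\ref{eq:spec}), the triple determines $m':=|\Gamma|$ and $D$, and it determines the vectors $U^Te_v$, $v\in V_0$, up to $2^{3m'}$ choices of signs. These data determine the lattice $U^T\Lambda$.

The lattice $U^T\ZZ^{m'}$ lies between $U^T\Lambda$ and its dual lattice. The index of $U^T\Lambda$ in its dual is $[\ZZ^{m'}:\Lambda]^2=2^{\tilde O(m^{5/3})}$. Moreover, $U^T\ZZ^{m'}$ is generated over $\ZZ[D]$ by the $\tilde O(1)$ vectors $U^Te_v$ with $v$ outside the core. This follows from Lemma~\ref{lem:gen}, since $\Lp_\Gamma e_{p_i}$ restricts to $-b_i$ on the core. So there are $2^{\tilde O(m^{5/3})}$ possibilities for $U^T\ZZ^{m'}$. This lattice contains exactly $2m'$ vectors of length one, which leaves at most $(2m')^{m'}$ possibilities for $U$.

Hence there are at least $2^{m^2/2-o(m^2)}$ triples, and at least $2^{m^2/6-o(m^2)}$ responses of controllable cells with $m+O(\log^4m)$ vertices. Decreasing $m$ by $O(\log^4m)$ gives the statement.\qed
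\end{pf}

\subsection{Interconnecting cells of optimal size}
We now construct one cell that removes every obstruction to controllability not vanishing at its root.

\begin{lem}\label{lem:key}
Let $N$ be sufficiently large. Let $A$ be any cell with $|A|\le N$, and let $\mathcal B$ be a set of at most $N$ real vectors $b$ on $V(A)$ with $\one^Tb\ne0$. There is a controllable cell $H$ with $|H|\le6.98\sqrt{\log N}$ such that
\begin{quote}
$(*)$ every Laplacian eigenvector of $A\cdot H$ that has a zero entry, or is orthogonal to a member of $\mathcal B$, vanishes on $H$.
\end{quote}
There is also a controllable cell satisfying $(*)$ that is a tree with maximum degree at most three and $O(\log N)$ vertices.
\end{lem}
\begin{pf}
Call a random cell $H_0$ \emph{evasive} if, for every $c\in\QQ(x)$ and every $Z\subset\AI$ with $|Z|\le6N^2$, the following event has probability at least $3/4$: $H_0$ is ready, and $f_{H_0}(\lambda)\ne c(\lambda)$ for all $\lambda\in Z$. By~(\ref{eq:hit}), a random caterpillar with $O(\log N)$ blocks is evasive.

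\emph{Step 1: a smaller evasive cell.} Put $m:=\lceil3.48\sqrt{\log N}\rceil$ and $l:=\lceil\sqrt m\rceil$. A controllable cell that is not ready becomes ready when a leaf is attached to its root. Doing so where necessary at most halves the number of responses. Since $3.48^2/6>2$, Theorem~\ref{thm:count} gives a family of at least $6N^2$ ready cells with different responses and at most $m$ vertices each.

Draw $X_1$ and $X_2$ uniformly and independently from this family. Apply $l$ blocks and one extension to $X_1$ to obtain $H_1$. Put $H_2:=H_1\cdot X_2$, and apply $l$ further blocks to $H_2$ to obtain $H_0$. Then $|H_2|\le2m+6l$ and $|H_0|\le2m+12l$.

We have $f_{H_1}(1)=1$, and the poles of $f_{X_2}$ other than $1$ lie in $\AI$. By~(\ref{eq:hit}), these two responses have a common pole with probability at most $m\kappa^l$. If they have none, then $H_2$ and $H_0$ are ready.

Given $c$ and $Z$, we may assume $Z\subset\Omega$ by passing to conjugates. Put
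\[
\gamma(\lambda):=\Pr\big(f_{X_1}(\lambda)=f_{X_2}(\lambda)\big)=\|f_{X_1}(\lambda)\|_2^2 .
\]
Two different responses in the family agree at no more than $2m$ points, common poles included, since $P_{X_1}Q_{X_2}-P_{X_2}Q_{X_1}$ vanishes at each such point. Also $\Pr(X_1=X_2)\le1/(6N^2)$. Hence $\sum_{\lambda\in Z}\gamma(\lambda)\le2m+1$.

Fix $\lambda\in Z$, let $\Phi$ be the map of the last $l$ blocks, and put $Y:=\Phi^{-1}(c(\lambda))$. Then $Y$ is independent of $H_1$ and $X_2$, and $f_{H_0}(\lambda)=c(\lambda)$ means $f_{H_2}(\lambda)=Y$. By Lemma~\ref{lem:mix}, $\Pr(Y=\infty)\le\kappa^l$. If $Y$ is finite and there is no common pole, then $f_{H_2}(\lambda)=Y$ forces $f_{H_1}(\lambda)=Y-f_{X_2}(\lambda)$. Given $Y$, this has probability at most $\kappa^l\gamma(\lambda)$, by Lemma~\ref{lem:mix} applied to the first $l$ blocks. The total probability of failure is therefore at most
\[
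m\kappa^l+\kappa^l\sum_{\lambda\in Z}\Big(\gamma(\lambda)+\Pr\big(f_{H_2}(\lambda)=\infty\big)\Big)\le\kappa^l(5m+6l+1),
\]
because $f_{H_2}$ has fewer than $|H_2|$ poles. This tends to zero, so $H_0$ is evasive.

\emph{Step 2: property $(*)$.} Let $H_0$ be either of the two evasive cells, and let $m_0$ be the bound on its order. Choose $l'=O(\log m_0)$ with $m_0^2\kappa^{l'}\le1/4$. Obtain $H$ from $H_0$ by $l'$ blocks, followed by one extension if $f_A(1)=\infty$. The size bounds hold for large $N$, since the cell from Step~1 gives $|H|\le(2+o(1))m$.

Write the graph $A\cdot H$ as $A'\cdot H_0$, where $A'$ consists of $A$ and the part just added, rooted at the root of $H_0$. Then $A'$ is independent of $H_0$, and $|A'|\le2N$. Let $Z_1$ be the union of the sets $\AI\cap Z(A',b)$, where $b$ ranges over $\mathcal B$ and the unit vectors of $A'$. Let $Z_2$ be the union of the sets $\AI\cap Z(H_0,e_v)$, $v\in V(H_0)$. By Lemma~\ref{lem:bd}(b), $|Z_1|\le6N^2$ and $|Z_2|\le m_0^2$. Use evasiveness conditionally on $A'$, and~(\ref{eq:hit}) conditionally on $H_0$. With probability at least $1/2$, the cell $H_0$ is ready and
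\begin{align}
f_{H_0}(\lambda)&\ne\lambda-f_{A'}(\lambda)\qquad(\lambda\in Z_1),\label{eq:e1}\\
f_{H}(\lambda)&\ne\lambda-f_{A}(\lambda)\qquad(\lambda\in Z_2).\label{eq:e2}
\end{align}
Fix such an outcome. Then $H$ is controllable, and $f_H(1)\ne1-f_A(1)$ by the rule for the last extension.

Suppose an eigenpair $(\lambda,y)$ violates $(*)$. Then $y$ is not constant, so $\lambda\neq0$. Also $\lambda\ne1$ by Lemma~\ref{lem:glue}(c), so $\lambda\in\AI$. The vector $y$ is not zero on $A'$, since $H_0$ is controllable. It is not zero on $H_0$ either. Otherwise, in each step from $H_0$ to $H$, the equation at the old root would give zero at the new root, and $\lambda\ne1$ would give zero at the new leaf, so $y$ would vanish on $H$.

If $y$ has a zero entry in $H_0$, then $\lambda\in Z_2$, and $y$ vanishes on $H$ by~(\ref{eq:e2}) and Lemma~\ref{lem:glue}(c). In every other case $\lambda\in Z_1$, and $y$ vanishes on $H_0$ by~(\ref{eq:e1}). Both conclusions are contradictions.\qed
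\end{pf}

\begin{thm}\label{thm:main}
There are absolute constants $n_0$ and $c_0$ with the following property. Let $n\ge n_0$, let $G$ be a connected graph with at most $n$ vertices, and let $S\subseteq V(G)$ be nonempty. Let $\mathcal B$ be a possibly empty set of at most $n$ real vectors $b$ on $V(G)$ with $\one^Tb\ne0$. The following statements are equivalent:
\begin{enumerate}
\item $G$ is controllable from $S$;
\item some composite graph of $G$ with cells at $S$ is controllable at some vertex of $S$;
\item some composite graph of $G$ with controllable cells at $S$, each having at most $7\sqrt{\log n}$ vertices, is controllable at every one of its vertices and by every $b\in\mathcal B$;
\item the same as statement 3, with the cells being instead trees of maximum degree at most three, each having at most $c_0\log n$ vertices.
\end{enumerate}
In particular, statements 3 and 4 hold with $S=V(G)$ for every such $G$. If the statements hold and $\mathcal B$ is rational, the cells can be found in deterministic time polynomial in $n$ and the input length.
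\end{thm}
\begin{pf}
Each of statements 3 and 4 implies statement 2. An eigenvector of $\Lp_G$ that vanishes on $S$ extends by zeros to an eigenvector of any composite graph with cells at $S$. So statement 2 implies statement 1.

Assume statement 1. Write $S=\{v_1,\dots,v_d\}$, and put $N:=\lceil n\log^2n\rceil$ and $G_0:=G$. For $i=1,\dots,d$, apply Lemma~\ref{lem:key} to $G_{i-1}$ rooted at $v_i$ to obtain a cell $H_i$, and let $G_i:=G_{i-1}\cdot H_i$. For large $n$ and either type of cell, every $G_i$ has at most $N$ vertices, and $6.98\sqrt{\log N}\le7\sqrt{\log n}$.

Suppose an eigenvector of $\Lp_{G_d}$ has a zero entry or is orthogonal to a member of $\mathcal B$. By $(*)$ it vanishes on $H_d$. It therefore restricts to an eigenvector of $\Lp_{G_{d-1}}$ with a zero entry at $v_d$, and so it vanishes on $H_{d-1}$. Continuing, we reach an eigenvector of $\Lp_G$ that vanishes on $S$, contrary to statement 1. This proves statements 3 and 4. For $S=V(G)$, statement 1 is trivial.

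Property $(*)$ says that, for each unit vector or member $b$ of $\mathcal B$, the column space of the controllability matrix of $(\Lp_{A\cdot H},b)$ contains all $e_v$, $v\in V(H)$. This property and the controllability of $H$ can be tested by rank computations over $\QQ$. There are only $n^{O(1)}$ rooted graphs with at most $7\sqrt{\log n}$ vertices, and only $n^{O(1)}$ rooted trees with at most $c_0\log n$ vertices. So exhaustive search finds each $H_i$ in polynomial time.\qed
\end{pf}

\begin{thm}\label{thm:low}
Let $n\ge3$. Suppose a composite graph of the complete graph $K_n$ is controllable by a single real vector, and each cell has at most $m$ vertices. Then $m\ge\sqrt{2\log n}$. If all cells are trees, then $m\ge\frac12\log n$.
\end{thm}
\begin{pf}
Regard a vertex without a cell as carrying the one-vertex cell. Suppose three vertices carry isomorphic cells $H$, and let $\eta$ be an eigenvector of $\Lp_H+ne_se_s^T$. Put $a_1\eta$, $a_2\eta$, $a_3\eta$ on the three copies, with $a_1+a_2+a_3=0$, and zero elsewhere. Since $\Lp_{K_n}$ multiplies vectors of sum zero by $n$, this gives a two-dimensional space of eigenvectors for one eigenvalue. That contradicts single-input controllability. So each cell occurs at most twice, and in particular $m\ge2$.

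Every cell with at most $m$ vertices is the component of vertex $1$ in some graph on $\{1,\dots,m\}$. Hence $n\le2\cdot2^{\binom m2}\le2^{m^2/2}$. There are at most $4^{j-1}$ rooted trees with $j$ vertices, so for trees $n\le2\sum_{j=1}^m4^{j-1}\le4^m$.\qed
\end{pf}

\begin{exmp}
The triangle has the repeated Laplacian eigenvalue $3$, and the last proof shows that three identical cells never make it controllable by a single input. Attach instead paths with one, two and three vertices, each rooted at an end. The Laplacian characteristic polynomial of the composite graph is
\[
x\,(x^5-12x^4+52x^3-98x^2+76x-18).
\]
The second factor is irreducible over $\QQ$ by Eisenstein's criterion at $2$. A unit vector is neither constant nor orthogonal to $\one$, so its minimal polynomial contains both factors. The composite graph is thus controllable at each of its six vertices.
\end{exmp}

We finally return to the setting of~\cite{hsu18}, where the cells are given in advance. The hypothesis on the cells is kept, while the structure graph need only be connected.

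\begin{cor}\label{cor:keep}
Let $G'$ be a composite graph with a connected structure graph and a controllable cell at each vertex of the structure graph. The cells need not be identical. Let $n\ge\max\{|G'|,n_0\}$. By attaching at each composite vertex one further cell with at most $7\sqrt{\log n}$ vertices, $G'$ can be made controllable at every vertex.
\end{cor}
\begin{pf}
Let $S$ be the set of composite vertices. An eigenvector of $\Lp_{G'}$ vanishing on $S$ would have boundary pair $(0,0)$ on every cell, and so would be zero. Hence $G'$ is controllable from $S$, and Theorem~\ref{thm:main} applies to $G'$.\qed
\end{pf}

\section{Conclusions and Future Works}
With identical cells, a composite graph inherits the uncontrollability of its structure graph. We have shown that suitably chosen nonidentical cells remove this limitation for every connected structure graph, and allow the input to be placed at any vertex. In the worst case over $n$-vertex structure graphs, and for large $n$, the required cell size lies between $\sqrt{2\log_2n}$ and $7\sqrt{\log_2n}$. For tree cells it is of order $\log n$.

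These results are asymptotic. The constants $n_0$ and $c_0$ and the exponent of the running time produced by the proofs are very large, and a practical algorithm is still to be found. It would also be interesting to know whether $(1+o(1))\sqrt{2\log_2n}$ vertices per cell always suffice, and how large the cells must be if one list of $n$ cells is to serve all connected $n$-vertex structure graphs at once.

\end{document}
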